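# A Short Proof of a Regret Bound for Monte Carlo Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Counterfactual Regret Minimization (MCCFR) computes strategies in finite extensive-form games with perfect recall by sampling parts of the game tree. Gibson, Burch, Lanctot, and Szafron bounded its regret under chance, external, outcome, and average strategy sampling in terms of the $M$-value of a best response. In this paper, we give a short, self-contained proof of their bound that treats all four schemes together. One norm estimate controls both regret matching and the sampling error, and the only tail bound used is Markov's inequality. The same proof yields a slightly tighter bound. As in the original, sampled opponent actions are drawn on-policy and the player's own actions have positive sampling probability. For outcome and average strategy sampling, the utility range must be taken to include zero, and we show that the bound is false otherwise.

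## 1 Introduction

Extensive-form games describe sequential interactions in which chance intervenes and players hold private information. Counterfactual Regret Minimization (CFR) [13] approximates equilibria of two-player zero-sum games of this kind by running regret matching at every information set. Monte Carlo CFR (MCCFR) [10] makes each iteration cheaper by estimating the regrets from a sample.

Gibson et al. [5] proved a regret bound for four MCCFR sampling schemes, refining an earlier bound of Lanctot et al. [10]. Farina et al. [4] later simplified the analysis of MCCFR by combining a given deterministic regret bound with the Azuma–Hoeffding inequality. Their estimate concerns a strategy fixed in advance. The bound of Gibson et al. concerns the best strategy in hindsight, which depends on the samples.

Our contribution is a complete proof of that bound from the definitions, with one lemma and no concentration inequality beyond Markov's. We regard the regrets as a Euclidean vector and bound the norm of one sampled update. Expanding a square then bounds the positive part of the accumulated updates, and expanding a second square bounds their accumulated error. The best response enters only at the end, through Cauchy–Schwarz, so its dependence on the samples causes no difficulty. We keep the hypotheses of [5], apart from one necessary correction: in the two schemes that sample the player's own actions, the utility range must include zero.

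## 2 Background

We consider a finite **extensive game** with any number of players and fix a player $i$. Let $Z$ be the set of terminal histories, $u_i(z)$ the player's utility, and $\mathcal I_i$ the player's information sets. The actions at $I$ form the set $A(I)$, and $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. We assume **perfect recall**: all histories in $I$ share the same sequence of earlier information sets and actions of player $i$. In particular, no play visits $I$ twice.

For a **strategy profile** $\sigma$, let $\pi_i^\sigma(h)$ be the product of player $i$'s action probabilities on the path to $h$. Let $\pi_{-i}^\sigma(h)$ be the product of all other probabilities on that path, including those of chance. By perfect recall, $\pi_i^\sigma(h)$ has a common value $\pi_i^\sigma(I)$ on $I$. We write $\pi_i^\sigma(h,z)$ for player $i$'s product on the path from $h$ to $z$, and $u_i(\sigma)$ for expected utility. The **regret** of a sequence of profiles is

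$$R_i^T=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big),$$

and $\sigma_i^*$ denotes any maximizer.

Let $Z_I$ be the set of terminal histories passing through $I$, and let $z[I]$ be the prefix of $z$ in $I$. The **counterfactual value** is

$$v_i(I,\sigma)=\sum_{z\in Z_I}u_i(z)\,\pi_{-i}^\sigma(z)\,\pi_i^\sigma(z[I],z). \tag{1}$$

The **counterfactual regret** is $r^t(I,a)=v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t)$, where $\sigma_{(I\to a)}$ plays $a$ at $I$ and otherwise agrees with $\sigma$.

An MCCFR iteration *draws* one action, from the current distribution, at certain histories of chance and the opponents. It also *keeps* a subset of the actions at each history of player $i$.

| Scheme | Draws at | Keeps |
|---|---|---|
| Vanilla CFR | no histories | all actions |
| Chance Sampling (CS) | chance | all actions |
| External Sampling (ES) | chance and opponents | all actions |
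| Outcome Sampling (OS) | chance and opponents | one random action |
| Average Strategy Sampling (AS) | chance and opponents | each action independently |

AS keeps $a$ with probability $\max\{\epsilon,(\beta+\tau s(I,a))/(\beta+\sum_b s(I,b))\}$, read as 1 if it exceeds 1 or the denominator vanishes. Here $\epsilon\in(0,1]$, $\tau\ge1$, and $\beta\ge0$ are parameters, and $s(I,a)$ is the sum of $\pi_i^{\sigma^t}(I)\sigma_i^t(I,a)$ over earlier iterations, or an estimate of that sum.

Given the past, the random choices along any path are independent. We imagine them made at every history, whether or not the traversal visits it. The opponents' strategies and the probabilities of keeping actions may be arbitrary functions of the past. Alternating updates are therefore covered, with $\sigma^t$ the profile in force when player $i$'s $t$-th traversal begins. We write $\mathbb E_t$ for expectation given everything before that traversal.

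Let $Q$ be the set of terminal histories that agree with the draws and use only kept actions. The conditional probability $q(z)$ that $z\in Q$ is the product of two factors. One is the probability that the draws agree with $z$. The other is the probability $q_i^t(z)$ that player $i$'s actions on $z$ are all kept, which is assumed positive. The **sampled counterfactual value** is

$$\tilde v_i(I,\sigma)=\sum_{z\in Z_I\cap Q}\frac{u_i(z)\,\pi_{-i}^\sigma(z)}{q(z)}\,\pi_i^\sigma(z[I],z). \tag{2}$$

Define $\tilde r^t$ from $\tilde v_i$ as $r^t$ was defined from $v_i$. We regard both as vectors indexed by the pairs $(I,a)$, with sums $\mathbf R^T=\sum_{t\le T}r^t$ and $\tilde{\mathbf R}^T=\sum_{t\le T}\tilde r^t$. **Regret matching** [8] takes $\sigma_i^{t+1}(I,\cdot)$ proportional to the positive part $\tilde{\mathbf R}^{t,+}(I,\cdot)$, or uniform if that part is zero.

Let $\mathcal B_i$ be the partition of $\mathcal I_i$ according to the sequence of actions that player $i$ has already taken. The **$M$-value** of a strategy is

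$$M_i(\sigma_i)=\sum_{B\in\mathcal B_i}\sqrt{|B|}\,\max_{I\in B}\pi_i^\sigma(I).$$

Put $\delta_0=1$, $\delta_t=\min_{t'\le t}\min_z q_i^{t'}(z)$, and $\delta=\delta_T$.

Finally, let $\Delta_i$ be the length of the smallest interval that contains all the utilities $u_i(z)$ and, **for OS and AS, also contains 0**. The last requirement is not stated in [5]. It changes nothing when $\min_z u_i(z)\le0\le\max_z u_i(z)$, as in every game studied there, and Proposition 1 below shows that it cannot be dropped. The result to be proved is the following.

**Theorem 1 (Gibson et al. [5, Theorem 6 and Section 4])** *Let $p\in(0,1]$ and $T\ge1$. Under CS, ES, OS, or AS, with $\Delta_i$ as above, with probability at least $1-p$,*

$$\frac{R_i^T}{T}\le\left(M_i(\sigma_i^*)+\frac{\sqrt{2|\mathcal I_i||\mathcal B_i|}}{\sqrt p}\right)\frac{\Delta_i\sqrt{|A_i|}}{\delta\sqrt T}.$$

## 3 CFR Bounds in Vector Form

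A strategy $\sigma_i'$ has a sequence-form vector [12] with entries $x^{\sigma'}(I,a)=\pi_i^{\sigma'}(I)\,\sigma_i'(I,a)$. Regret against $\sigma_i'$ is an inner product with this vector. The case $\sigma_i'=\sigma_i^*$ is Theorem 4 of [5].

**Theorem 2** *For every sequence of profiles and every strategy $\sigma_i'$,*

$$\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big)=\langle x^{\sigma'},\mathbf R^T\rangle .$$

Complete proofs follow the references, and none of them relies on a result from the CFR literature. When nothing is sampled, our argument gives Theorem 5 of [5].

**Theorem 3** *Under vanilla CFR, $R_i^T/T\le M_i(\sigma_i^*)\Delta_i\sqrt{|A_i|}/\sqrt T$.*

For the sampled schemes, define $W_i(\sigma_i')=\sum_{I\in\mathcal I_i}\pi_i^{\sigma'}(I)^2$.

**Theorem 4** *Let $p\in(0,1]$ and $T\ge1$. Use CS, ES, OS, or AS as defined in Section 2, where the range $\Delta_i$ includes 0 for OS and AS. With probability at least $1-p$, every strategy $\sigma_i'$ simultaneously satisfies*

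$$\frac1T\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big)\le\left(M_i(\sigma_i')+\sqrt{\frac{W_i(\sigma_i')|\mathcal B_i|}{p}}\right)\frac{\Delta_i\sqrt{|A_i|}}{\delta\sqrt T}.$$

*Here $\delta$ is the minimum realized in the run, which may be random.*

Theorem 1 follows by taking $\sigma_i'=\sigma_i^*$, since $W_i(\sigma_i^*)\le|\mathcal I_i|$. The factor $\sqrt2$ is not needed. For a pure strategy, $W_i$ counts the information sets that the strategy plays to reach. Both terms of the bound thus benefit when the best response avoids much of the game.

OS and AS assign the value 0 to an action that is not kept. Their estimates therefore depend on how far the utilities lie from 0, which is the reason for our definition of $\Delta_i$.

**Proposition 1** *With $\max_z u_i(z)-\min_z u_i(z)$ in place of $\Delta_i$, Theorem 1 is false in general, both for OS and for AS.*

## 4 Sampled Games

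We treat all the schemes together by turning each sample into a game. The **sampled game** of iteration $t$ has the original tree, and player $i$ has the same information sets and the same strategy $\sigma_i^t$. Every other history is regarded as a chance history. Where an action was drawn, it is played with probability one, and elsewhere the current distribution is retained. The utility is

$$\hat u(z)=\begin{cases}u_i(z)/q_i^t(z)&\text{if all of player $i$'s actions on $z$ were kept,}\\0&\text{otherwise.}\end{cases}$$

The sampled regrets are exactly the counterfactual regrets of this game. This leads to our one lemma, in which $\|\cdot\|$ is the Euclidean norm and $y_B$ is the restriction of a vector $y$ to the pairs $(I,a)$ with $I\in B$.

**Lemma 1** *For each of the five schemes of Section 2, and all $t$, $I\in\mathcal I_i$, and $B\in\mathcal B_i$:*

*(a)* $\mathbb E_t\,\tilde r^t=r^t$;

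*(b)* $\sum_a\sigma_i^t(I,a)\,\tilde r^t(I,a)=0$;

*(c)* $\|\tilde r^t_B\|\le\Delta_i\sqrt{|A_i|}/\delta_t$.

By (b), each update is orthogonal to the positive part of the sampled regret accumulated so far. By (a), each new error is orthogonal in expectation to the error accumulated so far. Squared norms therefore grow at most additively in both cases, and (c) bounds the growth in both. Nothing else about the sampling scheme is used.

## 5 Comparison with Previous Proofs

Theorem 1 refines the analysis of Lanctot et al., whose supplement proves a general MCCFR theorem and then treats ES, OS, and vanilla CFR in separate theorems [10, supplement, Theorems 18–21]. Gibson et al. add CS and AS in their own supplementary material, with which we do not attempt a line-by-line comparison. Here Lemma 1 covers all five algorithms.

The simplest earlier route we know is that of Farina et al. [4]. It assumes a regret bound for the underlying deterministic algorithm. To reach Theorem 1 from the definitions, it still needs the regret decomposition, the properties in Lemma 1, and the analysis of regret matching. It then needs three further steps:

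1. The Azuma–Hoeffding inequality, for one fixed strategy [4, Proposition 1].
2. A passage to the sample-dependent strategy $\sigma_i^*$, for example by a union bound over pure strategies.
3. A comparison of the resulting logarithmic term with the term in Theorem 1.

We replace all three by the recursion (5) below and Markov's inequality. The recursion reuses the estimate already needed for regret matching. It also permits a random $\delta$, whereas [4, Proposition 1] requires a constant bound on the estimates. The exponential route does give a better dependence on $p$ than either Theorem 1 or Theorem 4.

The individual tools are not new:

- Our proof of Theorem 2 is the performance difference argument of Kakade and Langford [9]. Versions for CFR appear in [1, Lemma E.1] and [7], and an inductive decomposition appears in [3].
- Formula (3) is standard; see, for example, [11].
- The potential for regret matching is due to Blackwell [2] and to Hart and Mas-Colell [8].
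- The bound on the total reach probability of a part $B$, and the use of second moments for MCCFR, come from [10]; see also [6].
- Viewing MCCFR as deterministic CFR against sampled strategies is due to [4]. Separating true counterfactual regrets into sampled regrets and an error also occurs in [6, 7, 10].

What we add is their arrangement around one norm estimate, so that no probabilistic step mentions the best response, together with the resulting sharpening and Proposition 1.

## 6 Conclusion

We have derived the MCCFR bound of Gibson et al., with a necessary correction to the utility range for OS and AS, from a telescoping sum and one lemma about sampled games. The proof also gives their regret identity and their bound for vanilla CFR, and it replaces $2|\mathcal I_i|$ by $W_i(\sigma_i^*)$. Since it never uses the particular sampling rule of AS, it may help in designing other adaptive rules for keeping actions.

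## Supplementary Material

### A Proofs of the Regret Bounds

**Proof of Theorem 2.** Fix $t$ and write $\sigma=\sigma^t$. Let $V(h)$ be player $i$'s expected utility when play starts at $h$ and follows $\sigma$. No play visits $I$ twice, so grouping the terms of (1) by $h=z[I]$ gives

$$r^t(I,a)=\sum_{h\in I}\pi_{-i}^\sigma(h)\,\big(V(ha)-V(h)\big). \tag{3}$$

Now generate a play $z$ from $(\sigma_i',\sigma_{-i})$. The increments of $V$ along the play sum to $u_i(z)-u_i(\sigma)$. At histories of chance and the opponents the expected increment is zero, because they still follow $\sigma$. An edge $(h,a)$ with $h\in I\in\mathcal I_i$ is traversed with probability $\pi_{-i}^\sigma(h)\,x^{\sigma'}(I,a)$. Taking expectations and using (3),

$$u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\langle x^{\sigma'},r^t\rangle .$$

Sum over $t$. ∎

**Proof of Lemma 1.** Each $z$ lies in $Q$ with conditional probability $q(z)$, and $q(z)=0$ only if $\pi_{-i}^{\sigma^t}(z)=0$. Hence (2) has conditional expectation (1), which proves (a).

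Use hats for quantities in the sampled game. For $z\in Q$, the probabilities of the drawn actions cancel between $\pi_{-i}^{\sigma^t}(z)$ and $q(z)$, leaving

$$u_i(z)\,\pi_{-i}^{\sigma^t}(z)/q(z)=\hat u(z)\,\hat\pi_{-i}(z).$$

For $z\notin Q$, the right side is zero. Thus (2) is formula (1) for the sampled game, and (3) applied to that game reads

$$\tilde r^t(I,a)=\sum_{h\in I}\hat\pi_{-i}(h)\,\big(\hat V(ha)-\hat V(h)\big).$$

Since $\hat V(h)=\sum_a\sigma_i^t(I,a)\hat V(ha)$, this proves (b).

For (c), let $J$ be the interval that defines $\Delta_i$. All values of $\hat u$, and hence of $\hat V$, lie in $J/\delta_t$. Indeed, either $\hat u=u_i$ and $\delta_t=1$, or $0\in J$ and $q_i^t\ge\delta_t$. The last display therefore expresses $\tilde r_B^t$ as a combination, with weights $\hat\pi_{-i}(h)$ for $h\in I\in B$, of vectors that have at most $|A_i|$ nonzero entries, each at most $\Delta_i/\delta_t$ in absolute value. By the triangle inequality, it suffices to show that the weights sum to at most 1.

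Let $a_1,\dots,a_k$ be the action sequence that defines $B$. In the sampled game, let player $i$ choose $a_j$ at their $j$-th decision whenever it is legal, and play arbitrarily otherwise. This is a valid strategy by perfect recall. It reaches each $h\in I\in B$ with probability $\hat\pi_{-i}(h)$. These events are disjoint, because every such $h$ is the player's $(k+1)$-th decision. ∎

**Proof of Theorems 3 and 4.** Put $C=\Delta_i^2|A_i|$.

*Regret matching.* At each $I$, the vector $\tilde{\mathbf R}^{t-1,+}(I,\cdot)$ is a multiple of $\sigma_i^t(I,\cdot)$, so it is orthogonal to $\tilde r^t(I,\cdot)$ by (b). Since $(y+y')^+\le|y^++y'|$ for real $y,y'$,

$$\|\tilde{\mathbf R}_B^{t,+}\|^2\le\|\tilde{\mathbf R}_B^{t-1,+}+\tilde r_B^t\|^2=\|\tilde{\mathbf R}_B^{t-1,+}\|^2+\|\tilde r_B^t\|^2. \tag{4}$$

By (c), $\|\tilde{\mathbf R}_B^{T,+}\|\le\sqrt{CT}/\delta$ for every $B$, on every run.

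*Sampling error.* Let $D^t=\mathbf R^t-\tilde{\mathbf R}^t$. When we expand $\|D^t\|^2$, the cross term has conditional mean zero by (a). A variance is at most the second moment, so (c) gives

$$\mathbb E_t\|D^t\|^2=\|D^{t-1}\|^2+\mathbb E_t\|\tilde r^t-r^t\|^2\le\|D^{t-1}\|^2+|\mathcal B_i|\,C/\delta_t^2. \tag{5}$$

Multiply by $\delta_t^2$, which is determined by the past and is at most $\delta_{t-1}^2$. Taking expectations and summing over $t$ yields $\mathbb E[\delta^2\|D^T\|^2]\le|\mathcal B_i|CT$. By Markov's inequality, with probability at least $1-p$,

$$\|D^T\|\le\sqrt{|\mathcal B_i|\,CT/p}\,\big/\,\delta. \tag{6}$$

*Cauchy–Schwarz.* Take any $\sigma_i'$ and write $x=x^{\sigma'}$. Then $x\ge0$ and $\|x_B\|^2\le\sum_{I\in B}\pi_i^{\sigma'}(I)^2$. Hence $\sum_B\|x_B\|\le M_i(\sigma_i')$ and $\|x\|^2\le W_i(\sigma_i')$, and so

$$\langle x,\mathbf R^T\rangle\le\sum_{B\in\mathcal B_i}\langle x_B,\tilde{\mathbf R}_B^{T,+}\rangle+\langle x,D^T\rangle\le M_i(\sigma_i')\frac{\sqrt{CT}}{\delta}+\sqrt{W_i(\sigma_i')}\,\|D^T\|.$$

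By Theorem 2, the left side is the regret against $\sigma_i'$. For vanilla CFR, $D^T=0$ and $\delta=1$, which proves Theorem 3. In general, the event (6) does not depend on $\sigma_i'$, and substituting (6) proves Theorem 4. ∎

### B The Utility Range

This section is not used in the proofs above.

**Proof of Proposition 1.** Consider a game in which chance, with probability $1/2$, ends play at once with utility 1. Otherwise player $i$ chooses between $a$, with utility 1, and $b$, with utility $1+\eta$. For $\eta>0$ the utilities have range $\eta$, and

$$R_i^T=\frac\eta2\sum_{t=1}^T\sigma_i^t(a).$$

Run OS with uniform sampling, or AS with $\epsilon=1/2$, $\tau=1$, $\beta=0$, and the exact sums $s$. In both cases $\delta\ge1/2$. With $\eta$ in place of $\Delta_i$ and $p=1/20$, Theorem 1 would give $R_i^T\le21\eta\sqrt T$ with probability at least $19/20$. Fix $T>126^2$.

Let $G$ be the event that the decision is first visited on iteration 2 and that exactly one action is kept on that visit. This event has probability at least $1/8$ and is symmetric in $a$ and $b$. On $G$, the first two strategies are uniform for every $\eta$.

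Suppose first that $\eta=0$. On $G$ we have $\tilde{\mathbf R}^2=\pm(1,-1)$. The positive part never vanishes afterwards, because Lemma 1(b) gives

$$\langle\tilde{\mathbf R}^{t-1,+},\tilde{\mathbf R}^t\rangle=\|\tilde{\mathbf R}^{t-1,+}\|^2.$$

By symmetry, the runs in $G$ with $\sum_t\sigma_i^t(a)\ge T/2$ have total probability at least $1/16$.

Regret matching is continuous wherever the positive part is nonzero. By induction on $t$, each of the finitely many sequences of samples in $G$ therefore has strategies and a probability that are continuous in $\eta$ at 0. For small enough $\eta>0$, it follows that $\sum_t\sigma_i^t(a)\ge T/3$ with probability greater than $1/20$. On that event $R_i^T\ge\eta T/6>21\eta\sqrt T$, a contradiction. ∎
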